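# The normalizing constant of the isotropic truncated Gaussian prior under convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian spline regression, convexity can be imposed by truncating a Gaussian prior to the coefficient vectors whose control polygon is convex. The resulting normalizing constant depends on the knots and is usually regarded as unknown. We study it for independent centred Gaussian coefficients with a common variance. For $m$ equally spaced control points, we prove that it is asymptotic to $C\gamma^m(\log m)^{2/3}/\{m\,(m!)^2\}$, where $\gamma\in(4.06,4.35)$ is determined by a boundary value problem. With the same spacing, the exponent of the logarithm is $r(r-1)/(2r-1)$ for nonnegative differences of any fixed order $r$, and $1/3$ for convexity combined with monotonicity. For arbitrary knots, a convex program gives the constant under convexity within a factor $(em)^{3/2}$. This yields an exact rejection sampler for the prior and an unbiased estimator of the reciprocal constant for use in a reversible jump scheme.

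*Keywords:* Bayesian regression, Control polygon, Truncated Gaussian prior, Orthant probability, Persistence, Reversible jump MCMC.

## 1. Introduction

A reversible jump algorithm [10] compares prior densities on spaces of different dimensions, so their normalizing constants do not cancel. Khadraoui [11] stresses this difficulty for free-knot splines whose shape is imposed by truncating a Gaussian prior on the coefficients. He avoids it by changing the prior: the constraint is mapped linearly onto an orthant, whose coordinates receive independent distributions. We ask what the avoided constant is, and how far the truncated Gaussian prior lies from the priors of [11].

For independent and identically distributed coefficients, the monotone constant is $1/m!$ by exchangeability. Convexity cannot be read from the ranks, and this argument does not apply. For equally spaced control points, the constant is the probability that the second differences of Gaussian white noise stay nonnegative. This is a persistence probability for a stationary sequence whose spectral density vanishes at the origin. The closest result known to us is that of Feldheim, Feldheim & Nitzan [8], by which the logarithm of such a probability has order $-m\log m$; see also [12]. For points drawn uniformly from a planar convex set, the probability of convex position was studied by Valtr [19] and Bárány [2], the latter with a limit shape. In that model the abscissae are random too.

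On the computational side, Gaussian probabilities of polyhedra can be evaluated by recursive integration [15] or Markov chain methods [9], and log-concave integrals can be approximated in randomized polynomial time [13]. Botev [5] constructs an exact rejection sampler by optimizing an exponential tilt, and proves its efficiency for remote tails in fixed dimension. Barvinok & Hartigan [3] approximate volumes of polytopes through independent exponential variables and a Gaussian correction. We borrow the tilting idea from these two papers. Our task is to determine its error when the dimension grows. The distortion of Gaussian priors by truncation in high dimension is discussed in [20].

We obtain two kinds of results. For equally spaced control points and nonnegative differences of any fixed order $r$, the constant satisfies

$$Z_m\sim C_r\,\frac{\gamma_r^m}{(m!)^r}\;m^{-r(r-1)/2}\,(\log m)^{r(r-1)/(2r-1)}.$$

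The logarithmic factor is absent only for monotonicity. For convexity and arbitrary knots, the truncated Gaussian density is at most $(em)^{3/2}$ times the density of a prior of the type considered in [11], with suitably chosen exponential coordinates.

Section 2 fixes the notation. Section 3 compares the two priors, and Section 4 draws the consequences for sampling. The asymptotic results are stated in Section 5, and some numerical values are given in Section 6. The longer proofs are in Section 7, and Section 8 discusses the scope of the results.

## 2. Notations and preliminaries

Let $f=\sum_j\beta_jB_j$ be a spline of order $k\ge2$ with simple interior knots. Its control polygon joins the points $(t_j^*,\beta_j)$, where $t_j^*=(t_{j+1}+\dots+t_{j+k-1})/(k-1)$; see [7]. A constraint localized on an interval concerns a set of consecutive control points [11], which we label $1,\dots,m$, with $m\ge3$. Write $s_j=(\beta_{j+1}-\beta_j)/(t_{j+1}^*-t_j^*)$ for the slopes. We consider constraints $D\beta\ge0$, where $D$ is an $N\times m$ matrix of rank $N$, in three cases:

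- **(C)** Convexity: $(D\beta)_j=s_{j+1}-s_j$ and $N=m-2$.
- **(MC)** Convexity and monotonicity: the row $-s_{m-1}$ is appended to (C), so that $N=m-1$ and the polygon is nonincreasing.
- **(D$_r$)** Nonnegative differences of order $r\ge1$: $(D\beta)_j=\Delta^r\beta_j$ and $N=m-r\ge1$.

For equally spaced control points, (C) is (D$_2$). Concavity and the other monotone combinations follow by changing signs or reversing the order.

Before truncation, the coefficients are independent and centred Gaussian with a common variance. The constraints define cones, so we may take this variance to be one. The normalizing constant is

$$Z=\mathbb P(D\beta\ge0),\qquad \beta\sim N_m(0,I_m),$$

and the truncated prior $\Pi$ is the law of $\beta$ given $D\beta\ge0$. For constraints on disjoint sets of control points, the constants multiply.

We put $\Gamma=DD'$ and $Q=\Gamma^{-1}$. The Euclidean norm is $\|\cdot\|$, and $(j)_r=j(j+1)\cdots(j+r-1)$. In asymptotic statements $r$ is fixed, and $c,C$ denote positive constants that depend only on $r$ and may change from line to line.

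## 3. Comparison with a prior with known normalizing constant

For $u\in(0,\infty)^N$, let $\Pi_u$ be the law of

$$\beta=D'Qz+\beta^0,\tag{3.1}$$

where the $z_j$ are independent exponential variables with rates $u_j$, and $\beta^0$ is an independent standard Gaussian vector in $\ker D$. Since $D\beta=z$, this is a prior of the kind constructed in [11]. Define

$$J(u)=\tfrac12u'\Gamma u-\sum_j\log u_j,\qquad \widehat Z(u)=(2\pi)^{-N/2}(\det\Gamma)^{-1/2}e^{J(u)},$$

$$A_{ij}=\frac{Q_{ij}}{u_iu_j},\qquad \eta_j=1-u_j(\Gamma u)_j.$$

Under $\Pi_u$, the variables $\xi_j=u_jz_j-1$ are independent centred standard exponentials. We set

$$X=\|D'Qz-D'u\|^2=(\xi+\eta)'A(\xi+\eta),\qquad R(u)=\mathbb E_{\Pi_u}e^{-X/2}.$$

**Lemma 1.** *For every $u\in(0,\infty)^N$,*

$$Z=\widehat Z(u)R(u),\qquad \frac{d\Pi}{d\Pi_u}=\frac{e^{-X/2}}{R(u)}.\tag{3.2}$$

*Moreover, $\exp\{-(\operatorname{tr}A+\eta'A\eta)/2\}\le R(u)\le1$ and*

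$$\mathbb E_\Pi\|\beta-D'u\|^2\le m-N+\operatorname{tr}A+\eta'A\eta.\tag{3.3}$$

*Proof.* Before truncation, $z=D\beta$ has law $N_N(0,\Gamma)$ and is independent of the projection of $\beta$ on $\ker D$. The identity $z'Qz=X+2u'z-u'\Gamma u$ gives (3.2). The bounds on $R(u)$ follow from $X\ge0$, from $\mathbb E_{\Pi_u}X=\operatorname{tr}A+\eta'A\eta$ and from Jensen's inequality. Reweighting by a decreasing function of $X$ cannot increase the mean of $X$, which proves (3.3). □

The function $J$ is strictly convex and has a unique minimizer $u^*$, characterized by $\eta=0$. This is a symmetric matrix scaling problem [14]. At $u^*$ we have $u^{*\prime}\Gamma u^*=N$, and every row of $A$ sums to one.

**Theorem 1.** *In cases (C) and (MC), for every $m\ge3$ and every knot vector, the matrix $A$ at $u^*$ satisfies $\operatorname{tr}A\le3+3\log m$. Consequently,*

$$(em)^{-3/2}\,\widehat Z(u^*)\le Z\le\widehat Z(u^*)=\frac{(e/2\pi)^{N/2}}{\sqrt{\det\Gamma}\;\prod_ju_j^*},\tag{3.4}$$

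*and $d\Pi/d\Pi_{u^*}\le(em)^{3/2}$.*

By (3.3), the total variance of $\Pi$ is then at most $5+3\log m$ whatever the knots, whereas it is $m$ before truncation.

## 4. Sampling from the prior and the posterior distributions

Draw $\beta$ from (3.1), accept it with probability $e^{-X/2}$, and repeat until a draw is accepted. Let $\tau$ be the number of trials.

**Corollary 1.** *For every $u$, the accepted draw has law $\Pi$, and $\tau/\widehat Z(u)$ is a positive unbiased estimator of $1/Z$ with coefficient of variation less than one. In cases (C) and (MC), for every knot vector,*

$$\mathbb E\tau\le(em)^{3/2}\exp\{J(u)-J(u^*)\}.$$

*Proof.* By (3.2), this is a rejection sampler for $\Pi$, and $\tau$ is geometric with success probability $R(u)=Z/\widehat Z(u)$. The bound follows from (3.4). □

In these two cases $\Gamma$ and the Hessian of $J$ are pentadiagonal. A trial therefore costs $O(m)$ arithmetic operations, as does a Newton step for $J$. An inexact minimization affects only the running time.

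In a reversible jump scheme, one can draw the estimator afresh for each proposed knot vector, use it in place of $1/Z$, and store it with the current state. By the pseudo-marginal principle [1], the invariant distribution has the exact posterior as a marginal. The use of rejected draws to remove a normalizing constant is known [17]. Corollary 1 adds a bound on their number that holds for all knots.

## 5. Asymptotics of the normalizing constant

### 5.1. The limit profile

The continuous counterpart of $J$ is

$$\mathcal J(U)=\int_0^1\Big\{\tfrac12\big(U^{(r)}\big)^2-\log U\Big\},$$

defined on the nonnegative functions of the Sobolev space $H_0^r(0,1)$. Put $w(x)=x(1-x)$, $L(x)=\log(1/x)$ and $\alpha=2/\{r!(r-1)!\}$.

**Lemma 2.** *The functional $\mathcal J$ has a unique minimizer $U=U_r$. It is symmetric about $1/2$, smooth and positive on $(0,1)$, and*

$$(-1)^rU^{(2r)}=1/U,\qquad \int_0^1\big(U^{(r)}\big)^2=1.\tag{5.1}$$

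*The function $H=U/w^r$ satisfies, as $x\to0$ and for each $s>0$,*

$$H(x)^2=\alpha L(x)+O(\log L(x)),\qquad H(x)\{H(sx)-H(x)\}\to-\frac\alpha2\log s.\tag{5.2}$$

*Moreover, on $(0,1)$,*

$$|H^{(i)}|\le Cw^{-i}/H,\qquad 1\le i\le 2r+2.\tag{5.3}$$

We define

$$\gamma_r=\frac{e^{1/2-r}}{\sqrt{2\pi}}\exp\Big(-\int_0^1\log U_r\Big),\qquad F_r=(-1)^rU_r^{(r)}.$$

For $r=1$, $F_1$ is the standard normal quantile function and $\gamma_1=1$.

### 5.2. Equally spaced control points

**Theorem 2.** *Fix $r\ge1$ and let $Z_m$ be the normalizing constant in case (D$_r$). There are constants $C_r,c_r\in(0,\infty)$ such that, as $m\to\infty$,*

$$Z_m\sim C_r\,\frac{\gamma_r^m}{(m!)^r}\,m^{-r(r-1)/2}(\log m)^{r(r-1)/(2r-1)},\tag{5.4}$$

$$R(u^*)\sim c_r(\log m)^{-r/(4r-2)}.\tag{5.5}$$

For convexity with equal spacing, the sampler of Section 4 thus needs on average a number of trials of order $(\log m)^{1/3}$.

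**Theorem 3.** *In case (MC) with equally spaced control points, there is a constant $C\in(0,\infty)$ such that*

$$Z\sim C\,\frac{(\gamma_2/4)^m}{(m!)^2}\,m^{1/2}(\log m)^{1/3}.$$

**Corollary 2.** *In case (D$_r$), the following hold as $m\to\infty$.*

*(i) $Z_{m+1}/Z_m\sim\gamma_rm^{-r}$. For $r\ge2$, this ratio does not coincide with a rational function of $m$ for all large $m$.*

*(ii) $\sum_i\operatorname{Var}_\Pi(\beta_i)\le\frac r{2r-1}\log\log m+O(1)$.*

*(iii) Suppose that $k$ is fixed, the spline is defined on $[0,1]$, all its knots (including the exterior ones) are equally spaced, and all its coefficients are constrained. Then $\mathbb E_\Pi\int_0^1(f-F_r)^2\to0$.*

When only the number of equally spaced knots is random, (i) measures the effect of omitting the constants: the prior odds of one more coefficient are multiplied by about $\gamma_r/m^r$. For $r=1$, (ii) concerns normal order statistics, for which the order $\log\log m$ is known [4].

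## 6. Numerical values

For $r=2$, we have

$$4.06<\frac{e^{5/2}}{\sqrt{2\pi(1/3+\pi^2/9)}}\le\gamma_2\le\frac{e^{5/2}}{\sqrt{5\pi/2}}<4.35.$$

The upper bound follows by evaluating $\mathcal J$ at $\sqrt{5/4}\,w^2$. For the lower bound, take

$$V(x)=b\Big\{(2x-1)\log\frac x{1-x}-1\Big\},\qquad b^{-2}=\frac13+\frac{\pi^2}9.$$

Then $\int V^2=1$ and $V''=b/w^2$. Two integrations by parts, whose boundary terms vanish by Lemma 2, give $\int UV''=\int U''V\le1$. Jensen's inequality yields $-\int\log U\ge\int\log V''=4+\log b$.

For small $m$, the classical orthant formulas give $Z_3=1/2$ and $Z_4=1/4-\arcsin(2/3)/(2\pi)\approx0.134$. The corresponding values of $\widehat Z(u^*)$ are $\sqrt{e/2\pi}\approx0.658$ and $e/(2\pi\sqrt5)\approx0.193$, so the acceptance probabilities are about $0.76$ and $0.69$.

## 7. Auxiliary results and proofs

### 7.1. Proof of Theorem 1

We first show that all minors of $Q$ are nonnegative. Let $\Lambda=\operatorname{diag}((-1)^i)$, of the appropriate size. The matrix $D$ is a product of two bidiagonal difference matrices and a positive diagonal matrix. Hence $\Lambda D\Lambda$ is a product of nonnegative bidiagonal matrices, and $\Lambda\Gamma\Lambda$ has nonnegative minors by the Cauchy–Binet formula. Jacobi's formula for the minors of an inverse then gives the claim for $Q$; see [16, Chapter 1].

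Take $u=u^*$ and let $g_j$ be the $j$th column of $D'Q$ divided by $u_j$. Each $g_j$ satisfies the constraint. Its coordinates sum to zero, because the constant vectors lie in $\ker D$. Furthermore,

$$g_i'g_j=A_{ij}\ge0,\qquad \sum_iA_{ji}=1,\qquad \Big\|\sum_jg_j\Big\|^2=N.$$

The only nonzero entry in the first column of $D$ is $D_{11}>0$. So the first coordinate of $g_j$ is $g_j(1)=D_{11}Q_{1j}/u_j\ge0$. For $i\ge j$, the inequality $Q_{1j}Q_{ji}\ge Q_{1i}Q_{jj}$ reads

$$g_j(1)A_{ji}\ge g_i(1)A_{jj}.$$

Put $S_j=\sum_{i\ge j}g_i(1)$. Summing over $i\ge j$ gives $A_{jj}S_j\le S_j-S_{j+1}$. Therefore

$$A_{jj}\le\log(S_j/S_{j+1})\qquad\text{whenever }S_{j+1}>0.$$

The indices with $S_j\ge1/m$ form an initial segment, possibly empty. We bound its last diagonal entry by one and telescope the others. Since $S_1\le\sqrt m$, this segment contributes at most $1+\frac32\log m$ to the trace.

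In case (C), the same argument from the right shows that the indices with $\sum_{i\le j}g_i(m)\ge1/m$ contribute at most $1+\frac32\log m$. In case (MC) we omit this second step.

Let $M$ be the set of remaining indices and $g=\sum_{j\in M}g_j$. In case (C), $g$ is convex and both its end values are below $1/m$. In case (MC), it is nonincreasing and its first value is below $1/m$. In both cases the numbers $1/m-g(i)$ are nonnegative and sum to one. The sum of their squares, which equals $1/m+\|g\|^2$, is thus at most one. Hence

$$\sum_{j\in M}A_{jj}\le\sum_{i,j\in M}A_{ij}=\|g\|^2\le1.$$

This proves the trace bound, and Lemma 1 gives the other assertions. □

### 7.2. Proof of Lemma 2

The Green function of $(-1)^rd^{2r}/dx^{2r}$ with the boundary conditions of $H_0^r$ is

$$G(x,y)=\frac{x^ry^r}{(r-1)!^2}\int_{\max(x,y)}^1\frac{(t-x)^{r-1}(t-y)^{r-1}}{t^{2r}}\,dt;\tag{7.1}$$

see [6]. It satisfies $G(x,y)=G(1-x,1-y)$.

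*Existence.* The functional $\mathcal J$ is finite at $w^r$, coercive and strictly convex. It is weakly lower semicontinuous by Fatou's lemma. It therefore has a unique minimizer $U$, which is symmetric.

The right derivative in the direction $G(x,\cdot)\ge0$ gives $U(x)\ge\int G(x,y)U(y)^{-1}dy$. Since $U$ is bounded, the range $1/3\le y\le2/3$ yields $U\ge cw^r$. For fixed $x$, the ratio $G(x,\cdot)/w^r$ is bounded, so small perturbations of both signs are now admissible. We obtain

$$U(x)=\int_0^1\frac{G(x,y)}{U(y)}\,dy.\tag{7.2}$$

Compactly supported perturbations give the differential equation in (5.1), and hence smoothness. The direction $U$ gives the second identity in (5.1).

*Behaviour at zero.* Let $h(x)=U(x)/x^r$, which is bounded below on $(0,1/2]$. If the integral in (7.1) is extended to infinity, $G(x,y)/(xy)^r$ changes by a polynomial and becomes

$$\frac1{\max(x,y)}\,p\Big(\frac{\min(x,y)}{\max(x,y)}\Big),\qquad p(s)=\frac1{(r-1)!^2}\int_1^\infty\frac{(t-s)^{r-1}(t-1)^{r-1}}{t^{2r}}\,dt.$$

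Here $p$ is a polynomial and $p(0)=\alpha/2$. For $x<1/2$, the range $y>1/2$ in (7.2) contributes a polynomial in $x$ to $h(x)$. Thus, for some real $b_0$,

$$h(x)=I(x)+\rho(x)+O(x),$$

where

$$I(x)=b_0+\frac\alpha2\int_x^{1/2}\frac{dy}{yh(y)},\qquad \rho(x)=\int_0^{1/2}\frac{\lambda(y/x)}{yh(y)}\,dy.$$

The function $\lambda$ equals $sp(s)$ for $s<1$ and $p(1/s)-p(0)$ for $s>1$, so $|\lambda(s)|\le C\min(s,1/s)$.

It follows that $h=I+O(1)$. If $I$ were bounded, $h$ would be bounded and the integral defining $I$ would diverge. So $I\to\infty$. In the variable $L$ we have $d(I^2)/dL=\alpha I/h\to\alpha$, whence $h^2\sim\alpha L$.

Consequently $h(x)/h(sx)\to1$, and this ratio is at most $C(1+|\log s|)^{1/2}$ for $sx\le1/2$. By dominated convergence, $h(x)\rho(x)$ tends to the finite limit $\int_0^\infty\lambda(s)\,ds/s$. In particular $h=I+O(L^{-1/2})$. Therefore $d(I^2)/dL=\alpha+O(1/L)$ and $h^2=\alpha L+O(\log L)$.

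The convergence of $h\rho$ also gives $h(x)\{\rho(sx)-\rho(x)\}\to0$, while $h(x)\{I(sx)-I(x)\}\to-(\alpha/2)\log s$. Both limits are locally uniform in $s$. Since $H=h/(1-x)^r$, (5.2) follows.

*Derivatives.* For small $x$ and $s\in[1/2,2]$, put $V(s)=s^r\{h(sx)-h(x)\}$. We have just seen that $V=O(1/h(x))$. By (5.1),

$$V^{(2r)}(s)=\frac{(-1)^r}{s^rh(sx)}=O(1/h(x)).$$

The intermediate derivatives obey the same bound by interpolation. Differentiating the last display twice extends the bound to the orders $2r+1$ and $2r+2$. Hence $x^ih^{(i)}(x)=O(1/h(x))$ for $1\le i\le2r+2$. Together with symmetry and interior smoothness, this gives (5.3). □

### 7.3. Three auxiliary lemmas

The first lemma applies to any sequence of pairs $(D,u)$.

**Lemma 3.** *If $\eta'A\eta\to0$ and $\sum_jA_{jj}^{3/2}=o(e^{-\operatorname{tr}A/2})$, then $R(u)\sim\det(I+A)^{-1/2}$.*

*Proof.* Let $\theta\sim N_N(0,A)$, and let $\chi(t)=e^{-\mathrm it}/(1-\mathrm it)$ be the characteristic function of $\xi_j$. By Fubini's theorem,

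$$R(u)=\mathbb E\Big[e^{\mathrm i\theta'\eta}\prod_j\chi(\theta_j)\Big].$$

The derivative of $\log\chi(t)+t^2/2$ is $-\mathrm it^2/(1-\mathrm it)$. The integrand therefore equals $\exp(-\|\theta\|^2/2+\mathrm i\theta'\eta+Y)$, with $|Y|\le W/3$ and $W=\sum_j|\theta_j|^3$.

The integrand has modulus at most one, so the event $W>1$ contributes at most $\mathbb EW=O(\sum_jA_{jj}^{3/2})$. This is negligible, because $\det(I+A)^{-1/2}\ge e^{-\operatorname{tr}A/2}$. The remaining contribution is

$$\det(I+A)^{-1/2}\;\widetilde{\mathbb E}\big[e^{\mathrm i\theta'\eta+Y}\mathbf 1_{\{W\le1\}}\big],$$

where $\theta$ is now centred Gaussian with covariance $A(I+A)^{-1}\le A$. Under this law, $W$ and $\theta'\eta$ tend to zero in probability. Bounded convergence concludes the proof. □

From now on we work in case (D$_r$). Then $(\Gamma u)_j$ is $(-1)^r$ times the central difference of order $2r$ of the sequence $u$ extended by zero. For $1\le j\le N$, set

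$$\bar\jmath=N+1-j,\qquad d_j=\min(j,\bar\jmath),\qquad \ell_j=1+\log(m/d_j),\qquad x_j=\frac{j+(r-1)/2}m.$$

We have $x_{\bar\jmath}=1-x_j$, $mw(x_j)\asymp d_j$ and $H(x_j)^2\asymp\ell_j$. The cells of length $1/m$ centred at the $x_j$ partition $[r/(2m),1-r/(2m)]$.

**Lemma 4.** *We have $\det\Gamma\sim cm^{r^2}$, and $m^{1-2r}Q_{ij}\to G(x,y)$ whenever $(x_i,x_j)\to(x,y)\in(0,1)^2$. Moreover,*

$$0\le Q_{ij}\le Cm^{2r-1}x_i^rx_j^{r-1}(1-x_i)^{r-1}(1-x_j)^r\qquad(i\le j),\tag{7.3}$$

$$Q_{jj}=\frac{\{mw(x_j)\}^{2r-1}}{(2r-1)(r-1)!^2}\,\{1+O(1/d_j)\}.\tag{7.4}$$

*Proof.* We use the known inverse of this Toeplitz matrix, a case of the Duduchava–Roch formula (see [6]), and recall its derivation. For $l\le N$, the polynomial $i\mapsto(i)_r(l-i+1)_{r-1}$ has degree $2r-1$. It vanishes at $1-r,\dots,0$ and at $l+1,\dots,l+r-1$.

Let $v^l$ agree with it on $1,\dots,l$ and vanish elsewhere. Then $(\Gamma v^l)_i=0$ for $i<l$, and $(\Gamma v^l)_l=(r-1)!\,(l+r)_r$. The vectors $v^l$ are thus $\Gamma$-orthogonal, with squared norms $(r-1)!^2(l)_{2r}$. Hence

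$$Q_{ij}=\frac{(i)_r(j)_r}{(r-1)!^2}\sum_{l=\max(i,j)}^N\frac{(l-i+1)_{r-1}(l-j+1)_{r-1}}{(l)_{2r}},$$

$$\det\Gamma=\prod_{l=1}^N\frac{(l+r)_r}{(l)_r}=\prod_{l=1}^r\frac{(N+l)_r}{(l)_r}.$$

This gives the asymptotics of the determinant, and the convergence to (7.1) follows by Riemann sums. For (7.3), use $(l-i+1)/l\le(N+1-i)/N$ and $\sum_{l=j}^Nl^{-2}\le2\bar\jmath/\{j(N+1)\}$.

For (7.4), we may assume $j\le\bar\jmath$ by symmetry. The summand is $(l-j)^{2r-2}l^{-2r}+O(l^{-3})$, so the sum equals

$$\int_j^m\frac{(t-j)^{2r-2}}{t^{2r}}\,dt+O(j^{-2})=\frac{(1-j/m)^{2r-1}}{(2r-1)j}+O(j^{-2}).\qquad\square$$

Since (3.2) holds for every $u$, we can replace $u^*$ by the approximation

$$u_j^\circ=m^{-r}(j)_r(\bar\jmath)_r\,H(x_j).\tag{7.5}$$

In what follows, $A$ and $\eta$ are evaluated at $u^\circ$.

**Lemma 5.** *We have $\eta_j=\eta_{\bar\jmath}=O(d_j^{-2})$, and $\sum_j\eta_j$ has a finite limit as $m\to\infty$.*

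*Proof.* Write $u_j^\circ=m^r(PH)(x_j)$, where

$$P(x)=\prod_{q=0}^{r-1}\Big(x+\frac{q-(r-1)/2}m\Big)\Big(1-x+\frac{q-(r-1)/2}m\Big).$$

The shifts are symmetric about zero. Where $w\ge c/m$, we therefore have

$$P^{(i)}=O(w^{r-i}),\qquad (P-w^r)^{(i)}=O(m^{-2}w^{r-2-i}).$$

The polynomial $P$ has degree $2r$, and $P-w^r$ has smaller degree. Thus, in the Leibniz expansions of $(PH)^{(2r+2)}$ and $\{(P-w^r)H\}^{(2r)}$, every nonzero term contains a derivative of $H$ of positive order. By (5.3), both expressions are $O(w^{-r-2}/H)$, the second with an extra factor $m^{-2}$.

For $d_j\ge2r$, Taylor's formula and (5.1) now give

$$(\Gamma u^\circ)_j=\frac{1+O(d_j^{-2})}{m^rU(x_j)},\qquad u_j^\circ=m^rU(x_j)\{1+O(d_j^{-2})\}.$$

Hence $\eta_j=O(d_j^{-2})$ for these indices.

Now fix $j$ and let $m\to\infty$. The polynomial $(i)_r$ has degree less than $2r$ and vanishes at $1-r,\dots,0$, so $\sum_i\Gamma_{ji}(i)_r=0$. It follows that

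$$1-\eta_j=(j)_r\sum_{i\ge1,\ |i-j|\le r}\Gamma_{ji}\,(i)_r\,H(x_j)\{H(x_i)-H(x_j)\}+O\Big(\frac{\log m}m\Big).$$

The ratios $x_i/x_j$ do not depend on $m$, so this expression converges by (5.2). In particular, the bound on $\eta_j$ extends to $d_j<2r$. Symmetry and dominated convergence give the convergence of the sum. □

### 7.4. Proof of Theorem 2

We shall use repeatedly that $\sum_jd_j^{-2}\ell_j^{-1}\to0$, which holds by dominated convergence.

*Step 1: the factor $\widehat Z(u^\circ)$.* By Lemma 5, the difference $u^{\circ\prime}\Gamma u^\circ-N=-\sum_j\eta_j$ converges. Stirling's formula gives

$$\prod_jm^{-r}(j)_r(\bar\jmath)_r=m^{-rN}\Big\{\prod_{q=0}^{r-1}\frac{(N+q)!}{q!}\Big\}^2\sim c\,m^{rm}e^{-2rm}.$$

By (5.3), $\log H(x_j)$ differs from the average of $\log H$ over its cell by $O(d_j^{-2}\ell_j^{-1})$. By (5.2),

$$m\int_0^{r/(2m)}\log H=\frac r4\log(\alpha\log m)+o(1).$$

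Taking both ends into account, we obtain

$$\sum_j\log H(x_j)=m\int_0^1\log H-\frac r2\log(\alpha\log m)+o(1).$$

Since $\int\log H=\int\log U+2r$, these estimates combine to give

$$(2\pi)^{-N/2}e^{J(u^\circ)}\sim c\,(e^r\gamma_r)^m\,m^{-rm}(\log m)^{r/2}.\tag{7.6}$$

*Step 2: the trace.* By (7.4) and (7.5),

$$A_{jj}=\frac{1+O(1/d_j)}{(2r-1)(r-1)!^2\;m\,w(x_j)H(x_j)^2}=O\Big(\frac1{d_j\ell_j}\Big).\tag{7.7}$$

Dropping the relative error and replacing each term by an integral over its cell both cost $O(d_j^{-2}\ell_j^{-1})$. Near zero, $H^{-2}=(\alpha L)^{-1}+O(L^{-2}\log L)$, and the remainder is integrable with respect to $dL$. Hence, for some real $b_1$,

$$\operatorname{tr}A=\frac1{(2r-1)(r-1)!^2}\int_{r/(2m)}^{1-r/(2m)}\frac{dx}{wH^2}+o(1)=\frac r{2r-1}\log\log m+b_1+o(1).\tag{7.8}$$

*Step 3: the determinant.* Let $K_m$ be the kernel equal to $mA_{ij}$ on the product of cells $i$ and $j$, and to zero elsewhere. Its nonzero eigenvalues are those of $A$. By Lemma 4, it converges pointwise on $(0,1)^2$ to $K(x,y)=G(x,y)/\{U(x)U(y)\}$, and

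$$0\le K_m(x,y)\le\frac C{y(1-x)H(x)H(y)}\qquad(x\le y).\tag{7.9}$$

This bound is square integrable. On $x\le y\le1/2$, the integral of its square is at most $C\int_0^{1/2}dy/\{yL(y)^2\}<\infty$. The region $1/2\le x\le y$ is symmetric to this one, and the bound is uniformly finite on $x\le1/2\le y$.

Thus $K_m\to K$ in Hilbert–Schmidt norm, and $K$ is positive semidefinite. The regularized determinant $\det_2(I+K)=\prod_n(1+\lambda_n)e^{-\lambda_n}$, where the $\lambda_n$ are the eigenvalues, is continuous in this norm [18, Chapter 9]. Therefore

$$e^{-\operatorname{tr}A}\det(I+A)\to{\det}_2(I+K)\in(0,1].\tag{7.10}$$

*Step 4: conclusion.* Splitting the sums at $d_j=\sqrt m$, we deduce from (7.7) and Lemma 5 that

$$\sum_jA_{jj}^{3/2}=O\big((\log m)^{-3/2}\big),\qquad (\eta'A\eta)^{1/2}\le\sum_j|\eta_j|A_{jj}^{1/2}\to0.\tag{7.11}$$

By (7.8), $e^{-\operatorname{tr}A/2}\ge c(\log m)^{-1/2}$, so Lemma 3 applies. With (7.8) and (7.10), it gives

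$$R(u^\circ)\sim c(\log m)^{-r/(4r-2)}.$$

We insert this, (7.6) and $\det\Gamma\sim cm^{r^2}$ into (3.2) and find

$$Z_m\sim c\,(e^r\gamma_r)^m\,m^{-rm-r^2/2}\,(\log m)^{r/2-r/(4r-2)}.$$

By Stirling's formula, this is (5.4).

Finally, the Hessian of $J$ dominates $\Gamma$, and its gradient at $u^\circ$ has coordinates $-\eta_j/u_j^\circ$. Hence $0\le J(u^\circ)-J(u^*)\le\eta'A\eta/2\to0$. By (3.2), $R(u^*)\sim R(u^\circ)$, which proves (5.5). □

### 7.5. Proof of Theorem 3

A vector $(\beta_1,\dots,\beta_m)$ satisfies (MC) exactly when $(\beta_1,\dots,\beta_m,\beta_m,\dots,\beta_1)$ is convex. Let $\Gamma,u^\circ,A,\eta,J$ refer to (D$_2$) with $2m$ coefficients. A superscript $s$ will refer to (MC) with unit spacing and rates $(u_1^\circ,\dots,u_{m-1}^\circ)$.

The matrix $\Gamma^s$ represents the restriction of $\Gamma$ to the vectors with $u_j=u_{\bar\jmath}$. Therefore

$$J^s=\tfrac12J(u^\circ),\qquad \eta_j^s=\eta_j,\qquad A_{ij}^s=A_{ij}+A_{i\bar\jmath}\qquad(i,j\le m-1).$$

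The matrix $D^s$ is the first difference matrix multiplied on the left by a square matrix of determinant $\pm1$, so $\det\Gamma^s=m$.

By (7.9) and bounded convergence, $\sum_jA_{j\bar\jmath}\to\int_0^1K(x,1-x)\,dx<\infty$. Together with (7.8), this shows that $\operatorname{tr}A^s-\frac13\log\log m$ converges. The restrictions of the kernels of Step 3 to functions symmetric about $1/2$ converge in Hilbert–Schmidt norm. So $e^{-\operatorname{tr}A^s}\det(I+A^s)$ has a positive limit.

We also have $A_{jj}^s\le2A_{jj}$ and $\eta^{s\prime}A^s\eta^s=\eta'A\eta/2$. By (7.11), Lemma 3 applies and gives $R^s\sim c(\log m)^{-1/6}$. Taking the square root of (7.6) at size $2m$, we conclude that

$$Z\sim c\,m^{-1/2}(e^2\gamma_2)^m(2m)^{-2m}(\log m)^{1/2-1/6}.$$

Stirling's formula completes the proof. □

### 7.6. Proof of Corollary 2

The equivalent in (i) follows from (5.4). If the ratio were eventually rational, it would equal $\gamma_r(m+1)^{-r}\{1+b/m+O(m^{-2})\}$ for some real $b$. This would give $Z_m\sim c\gamma_r^m(m!)^{-r}m^b$, which contradicts (5.4) when $r\ge2$.

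Put $\beta^\circ=D'u^\circ$. By (3.3), (7.8) and (7.11),

$$\mathbb E_\Pi\|\beta-\beta^\circ\|^2\le\frac r{2r-1}\log\log m+O(1),\tag{7.12}$$

which proves (ii).

The step function equal to $\beta_i^\circ$ on $((i-1)/m,i/m]$ converges pointwise on $(0,1)$ to $F_r$, by Taylor's formula. Its squared $L_2$ norm is $(N-\sum_j\eta_j)/m$, which tends to $1=\int F_r^2$. The convergence therefore holds in $L_2$.

For equally spaced knots, $\int_0^1(\sum_ib_iB_i)^2\le\|b\|^2/(m-k+1)$ for every $b\in\mathbb R^m$. Also, $\sum_ig(i/m)B_i\to g$ uniformly for every continuous $g$ on $[0,1]$. Approximating $F_r$ in $L_2$ by such functions gives $\sum_i\beta_i^\circ B_i\to F_r$ in $L_2$. Assertion (iii) follows from (7.12). □

## 8. Discussion

For convexity with isotropic Gaussian coefficients, the construction of [11] makes the truncated Gaussian prior itself usable in a reversible jump scheme, at a cost bounded uniformly over the knots. The same calculation shows that this prior is very informative: its total variance grows at most logarithmically, and for equally spaced knots it concentrates on the single curve $F_2$. This is a reason to choose it with care even when its constant can be handled.

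The asymptotic equivalents are proved only for equally spaced control points. We have not evaluated their leading constants for $r\ge2$, and we do not claim that the exponent $3/2$ in Theorem 1 is optimal. Correlated coefficients, and constraints on different but overlapping sets of control points, are not covered. In those cases $Q$ may have negative entries, and the trace argument of Section 7.1 would have to be replaced.
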